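\documentclass{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[inline]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lreg}{\mathcal{L}}
\newcommand{\Lie}{\mathcal{D}}

\begin{document}

\title[Regularization-Robust Preconditioners for Registration]{Regularization-Robust Preconditioners for Image Registration with Generic Stationary Velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct preconditioners for diffeomorphic image registration that remain effective as the regularization parameter $\alpha$ tends to zero. We consider the Gauss--Newton systems for an advection constraint with a stationary velocity and $H^s$ regularization on the torus of dimension $d\in\{2,3\}$. Our results require a transversality condition on the velocity. We prove that it is open and dense for a class of smooth templates that includes all Morse functions. Our first preconditioner acts on images instead of velocities, requires one linear PDE solve, and yields a condition number bounded independently of $\alpha$. For Morse templates and smooth velocities, a multilevel variant needs only Fourier multipliers and one-dimensional solves along characteristics. With it, conjugate gradients reach a fixed accuracy in $O(\log^2(1/\alpha))$ sweeps along the characteristics. In the same setting, every differential preconditioner acting on velocities has a condition number of order at least $1/\alpha$, and a bounded condition number requires deflating at least of order $\alpha^{-d/(2s+2)}$ vectors. For $s>d/2+1$ and attainable data with a small source condition, Gauss--Newton continuation with the first preconditioner needs a bounded number of inner iterations per reduction of $\alpha$. The analysis is carried out in function space, with constants that depend on the template and the velocity.
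\end{abstract}

\maketitle

\section{Introduction}

In this work, we address the growth of the cost of diffeomorphic image registration as the regularization parameter $\alpha$ decreases. Small values of $\alpha$ are needed to match images accurately. He and Mang~\cite{HM} compare nonlinear GMRES (NGMRES), Anderson acceleration, quasi-Newton, and Newton--Krylov methods for this problem. They identify the sensitivity to $\alpha$ as a limitation of their accelerated scheme and leave its treatment open. We show that, for generic velocities, no differential preconditioner for the reduced space Hessian removes the underlying ill-conditioning. We then show that a differential operator does remove it once the linear system is posed in the space of images.

\subsection{Outline of Method}

Let $\Omega=(\mathbb{R}/2\pi\mathbb{Z})^d$, $d\in\{2,3\}$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$. Given a template $m_0\in C^\infty(\Omega)$ and a reference $m_1\in L^2(\Omega)$, the main model of~\cite{HM} is
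\begin{equation}\label{e:problem}
\underset{v}{\operatorname{minimize}}\;\;\frac12\|m(\cdot,1)-m_1\|^2+\frac\alpha2\langle\Lreg v,v\rangle
\quad\text{subject to}\quad
\partial_tm+\nabla m\cdot v=0,\quad m(\cdot,0)=m_0 .
\end{equation}
The velocity $v$ does not depend on time. We fix an integer $s\ge1$ and let $\Lreg$ be a Fourier multiplier whose symbol is even and lies between two positive multiples of $(1+|\xi|^2)^s$. An example is $(-\beta_1\Delta+\beta_0)^s$ with $\beta_0,\beta_1>0$. We equip $\V=H^s(\Omega)^d$ with the norm $\|u\|_\V^2=\langle\Lreg u,u\rangle$.

Let $J$ be the derivative of $m(\cdot,1)$ with respect to $v$. The Gauss--Newton Hessian is $H_\alpha=\alpha\Lreg+J^*J$. A preconditioner for $H_\alpha$ that is robust in $\alpha$ has to reproduce the kernel of $J$, which is described by nonlocal conditions. A preconditioner for the equivalent system in image space only has to reproduce the range of $J$. We prove that, generically, this range has a local description:
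\begin{equation}\label{e:range}
\{(Ju)\circ\varphi_1 : u\in\V\}=\{\nabla m_0\cdot U : U\in\V,\ \partial_vU\in\V\}.
\end{equation}
Here, $\varphi_t$ is the flow of $v$ and $\partial_v=v\cdot\nabla$. This leads to a preconditioner built on the operator
\begin{equation}\label{e:surrogate}
\alpha\,(\Lreg+\partial_v^*\Lreg\,\partial_v)+\nabla m_0\otimes\nabla m_0 .
\end{equation}
On each dyadic frequency band, $\Lreg$ is comparable to a constant. The inversion of~\eqref{e:surrogate} can therefore be replaced by ordinary differential equations along the characteristics.

\subsection{Existing Work}

Three preconditioners for $H_\alpha$ are compared in~\cite{HM}: the regularization operator $\alpha\Lreg$~\cite{MB15}, a two-level scheme~\cite{MB17}, and the zero-velocity approximation $\alpha\Lreg+\nabla m_0\otimes\nabla m_0$~\cite{Br20}. On the brain data of~\cite{HM}, lowering $\alpha$ from $10^{-1}$ to $5\times10^{-4}$ raises the number of Hessian applications from $74$ to $899$ for the first, and the number of coarse PDE solves from $168$ to $2376$ for the second. The zero-velocity approximation is much less sensitive in this range, although the solver based on it fails in two other runs. The operator~\eqref{e:surrogate} is a modification of it. Other Hessian approximations for transport and registration problems appear in~\cite{BHT,JCG}. The recent convergence theory of NGMRES~\cite{HRX,HM} expresses rates through computed gains and gives no a~priori bound in terms of $\alpha$. We know of no preconditioner for~\eqref{e:problem} that has been proved robust in $\alpha$ at a nonzero velocity.

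Robust preconditioners are known for distributed control of elliptic equations~\cite{SZ,PW}, also with limited observations~\cite{MNN}. The analysis of~\cite{AVBG} covers inverse problems whose regularization satisfies a spectral filtering assumption. Iteration bounds that are polylogarithmic in $1/\alpha$ are known for severely ill-posed problems, where they result from exponentially decaying eigenvalues~\cite{NM}. For~\eqref{e:problem}, the decay is only algebraic (see Theorem~\ref{t:local}).

We rely on several established ideas. Solving in the space of observations is common in data assimilation~\cite{Co}. The passage from equal ranges to equivalent quadratic forms goes back to Douglas~\cite{Do}. Our construction of a right inverse is in the spirit of Gromov's algebraic solution of underdetermined equations~\cite[\S2.3.8]{Gr}. The sum over levels follows Bramble, Pasciak, and Xu~\cite{BPX}, and the treatment of outlying eigenvalues follows~\cite{AL}. Our outer iteration and its error recursion are those of Bakushinskii~\cite{Ba}.

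\subsection{Contributions}

We introduce a transversality condition~(T) and prove that it holds for an open and dense set of smooth velocities if the boundary of the critical set of $m_0$ lies in countably many hypersurfaces (Theorem~\ref{t:generic}). Under~(T), we obtain the following results.
\begin{enumerate}[label=\it(\roman*)]
\item For Morse templates and smooth velocities, every local preconditioner for $H_\alpha$ has a condition number of at least $c\,\alpha^{-1}(1+\nu)^{-2(s+1)/d}$ after deflation of any $\nu$ vectors. If $s\ge d$ and the zeros of $v$ are nondegenerate, $\alpha\Lreg$ attains this order whenever the bound exceeds one (Theorem~\ref{t:local}).
\item In image space, the preconditioner based on~\eqref{e:surrogate} has a condition number that is bounded independently of $\alpha$ (Theorem~\ref{t:robust}).
\item For Morse templates and smooth velocities, an explicit multilevel preconditioner solves a Gauss--Newton system to fixed accuracy with $O(\log^2(1/\alpha))$ sweeps along the characteristics. It has no inner iteration (Theorem~\ref{t:multilevel}).
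\item For $s>d/2+1$ and attainable data with a small source condition, continuation in $\alpha$ recovers the velocity up to an error $O(\sqrt\alpha)$ with $O(\log(1/\alpha))$ transport solves and inversions of~\eqref{e:surrogate} in total (Theorem~\ref{t:nonlinear}).
\end{enumerate}

\subsection{Limitations}

Our results are theoretical, and we report no experiments. The constants depend on $m_0$ and $v$. They can be large if the gradients of the template and of the deformed template are nearly parallel, as happens for small deformations. We cover Fourier truncation (Section~\ref{s:discrete}), but not quadrature or time-stepping errors. Theorem~\ref{t:local} bounds condition numbers from below, and we do not prove a lower bound on Krylov iteration counts. We do not treat the mass-preserving and incompressible models of~\cite{HM}. The seminorm used there by default differs from an admissible $\Lreg$ by a term of rank $d$.

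\subsection{Outline of the Paper}

Section~\ref{s:methods} describes the preconditioners and states the results. Section~\ref{s:conclusions} concludes. All proofs are collected in Appendix~\ref{s:proofs}.

\section{Methods}\label{s:methods}

We first derive the system in image space and introduce condition~(T). We then discuss the preconditioners, the nonlinear iteration, and the discretization. We write $a\lesssim b$ if $a\le Cb$ with a constant that may depend on $m_0$, $v$, and $\Lreg$, but not on $\alpha$, on running indices, or on the functions being estimated. We write $a\simeq b$ if $a\lesssim b\lesssim a$.

\subsection{Optimality Conditions}

Let $v\in C^{s+1}(\Omega)^d$. The terminal state in~\eqref{e:problem} is $F(v)=m_0\circ\varphi_{-1}$, which we abbreviate by $\hat m$. Define
\[
G_tu=(D\varphi_t)^{-1}\,u\circ\varphi_t,\qquad Au=\int_0^1G_tu\,\mathrm{d}t .
\]
The variation of $\varphi_1$ in the direction $u$ is $D\varphi_1\,Au$. Differentiating $F(v)\circ\varphi_1=m_0$ shows that $J=J(v)=F'(v)$ satisfies
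\begin{equation}\label{e:J}
(Ju)\circ\varphi_1=-\nabla m_0\cdot Au .
\end{equation}
In particular, $J$ is bounded on $L^2$. We write $J^*$ for its $L^2$-adjoint, so that $J^\dagger=\Lreg^{-1}J^*$ is the adjoint of $J:\V\to L^2$. Applying $J$ or $J^*$ takes one transport solve.

A full Gauss--Newton step replaces $v$ by the solution $v^+$ of $H_\alpha v^+=J^*b$, where $b=m_1-F(v)+Jv$. Equivalently,
\begin{equation}\label{e:dual}
v^+=J^\dagger p,\qquad S_\alpha p=b,\qquad S_\alpha=\alpha I+JJ^\dagger .
\end{equation}
The operators $S_\alpha$ and $H_\alpha$ both cost two transport solves. Minimizing a quadratic gives
\begin{equation}\label{e:Sinv}
\langle S_\alpha^{-1}r,r\rangle=\min_{u\in\V}\ \|u\|_\V^2+\alpha^{-1}\|r-Ju\|^2 .
\end{equation}

We solve~\eqref{e:dual} by preconditioned conjugate gradients (PCG) and measure errors in the norm $\|q\|_{S_\alpha}^2=\alpha\|q\|^2+\|J^\dagger q\|_\V^2$. We have
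\[
\langle H_\alpha J^\dagger q,J^\dagger q\rangle\le\|J\|^2_{\V\to L^2}\|q\|_{S_\alpha}^2,\qquad \|p\|_{S_\alpha}\le\alpha^{-1/2}\|b\| .
\]
Hence, a relative error $\varepsilon\sqrt\alpha$ in $p$ yields $v^+$ with an error $\lesssim\varepsilon\|b\|$ in the energy norm of $H_\alpha$. For both preconditioners below, this stricter tolerance adds $O(\log(1/\alpha))$ iterations.

\subsection{Transversality Condition}

Consider the open sets
\[
\G_0=\{x:\nabla m_0(x)\text{ and }\nabla\hat m(x)\text{ are linearly independent}\},\qquad
\G_1=\operatorname{int}\{x:\nabla m_0(x)=0\}.
\]
In $\G_0$, the level sets of the template and of the deformed template cross. The set $\G_1$ is the flat background of the template. It is empty if $m_0$ is a Morse function, i.e., if all critical points of $m_0$ are nondegenerate. Our assumption is
\begin{equation}\tag{T}
\text{for every }x\in\Omega\text{ there is an integer }n\ge0\text{ with }\varphi_n(x)\in\G_0\cup\G_1 .
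\end{equation}

\begin{theorem}\label{t:generic}
Suppose that the boundary of $\{\nabla m_0=0\}$ is contained in a countable union of smooth hypersurfaces. Then the smooth velocities that satisfy \textup{(T)} form an open and dense subset of $C^\infty(\Omega)^d$.
\end{theorem}

For integers $k\ge0$, let $X^k=\{f\in H^k(\Omega):\partial_vf\in H^k(\Omega)\}$ with the graph norm. Let $\X=(X^s)^d$ with $\|U\|_\X^2=\|U\|_\V^2+\|\partial_vU\|_\V^2$. The next lemma is the quantitative form of~\eqref{e:range}.

\begin{lemma}\label{l:range}
Let $v\in C^{s+1}(\Omega)^d$. Then $A:\V\to\X$ is bounded. If $v$ satisfies \textup{(T)}, there is a bounded operator $E:\X\to\V$ with
\[
\nabla m_0\cdot AEU=\nabla m_0\cdot U\qquad\text{for all }U\in\X .
\]
In this case, \textup{(T)} holds on a $C^1$-neighborhood of $v$, and the norms of $A$ and $E$ are uniformly bounded on every $C^{s+1}$-bounded subset of this neighborhood.
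\end{lemma}

The operator $A:\V\to\X$ need not be invertible. For constant $v$, its symbol vanishes where $v\cdot\xi\in2\pi\mathbb{Z}\setminus\{0\}$. However, the image only sees one component of $Au$, and~(T) allows us to use the other components to avoid these resonances.

\subsection{Preconditioners}

\subsubsection{Local Preconditioners in Velocity Space}

Let $P$ be a symmetric positive definite bilinear form on $C^\infty(\Omega)^d$. We call $P$ \emph{local} if $P(u,u')=0$ whenever $u$ and $u'$ have disjoint supports. This covers differential operators of any order, with coefficients that may depend on $\alpha$, $v$, and the data. In particular, it covers $\alpha\Lreg$ and the zero-velocity approximation if $\Lreg$ is a differential operator. For $\nu\ge0$, let $\kappa_\nu(P)$ be the infimum of $c_2/c_1$ over all $c_1,c_2>0$ such that
\[
c_1P(u,u)\le\langle H_\alpha u,u\rangle\le c_2P(u,u)
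\]
on some subspace of codimension at most $\nu$. Thus, $\kappa_0(P)$ is the condition number, and $\kappa_\nu(P)$ is a lower bound for the condition number after any correction of rank $\nu$.

\begin{theorem}\label{t:local}
Let $m_0$ be a Morse function, and let $v$ be smooth and satisfy \textup{(T)}. There is $c>0$ such that, for all $\alpha>0$, all $\nu\ge0$, and all local $P$,
\begin{equation}\label{e:lower}
\kappa_\nu(P)\ge c\,\alpha^{-1}(1+\nu)^{-2(s+1)/d}.
\end{equation}
If, in addition, $s\ge d$ and $Dv$ is invertible at every zero of $v$, then
\begin{equation}\label{e:upper}
\kappa_\nu(\alpha\Lreg)\le1+C\alpha^{-1}(1+\nu)^{-2(s+1)/d}.
\end{equation}
\end{theorem}

By~\eqref{e:lower}, a coarse space that makes a local preconditioner robust has dimension at least of order $\alpha^{-d/(2s+2)}$. The proof of~\eqref{e:upper} bounds all but the $\nu$ largest eigenvalues of $(\alpha\Lreg)^{-1}H_\alpha$. We may spend $\nu$ iterations on these eigenvalues and balance $\nu$ against the square root of~\eqref{e:upper}. For $\alpha\le1$ and in exact arithmetic, PCG with $\alpha\Lreg$ then reaches a fixed accuracy in $O(\alpha^{-d/(2(d+s+1))})$ iterations. For $d=s=2$, this is $O(\alpha^{-1/5})$.

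\subsubsection{Streamline Preconditioner in Image Space}

We define a symmetric positive definite operator $B_\alpha$ on $L^2(\Omega)$ by
\begin{equation}\label{e:B}
\langle B_\alpha r,r\rangle=\min_{U\in\X}\ \|U\|_\X^2+\alpha^{-1}\|\rho-\nabla m_0\cdot U\|^2,\qquad\rho=r\circ\varphi_1 .
\end{equation}
To apply it, we compute the weak solution $U\in\X$ of
\[
\big(\alpha(\Lreg+\partial_v^*\Lreg\,\partial_v)+\nabla m_0\otimes\nabla m_0\big)U=\rho\,\nabla m_0 ,
\]
set $h=\alpha^{-1}(\rho-\nabla m_0\cdot U)$, and return $B_\alpha r=(h\circ\varphi_{-1})\det D\varphi_{-1}$. Neither the sets in~(T) nor the operator $E$ are needed.

\begin{theorem}\label{t:robust}
Let $m_0$ be smooth, and let $v\in C^{s+1}(\Omega)^d$ satisfy \textup{(T)}. There are constants $c,C>0$ such that
\[
\operatorname{spec}(B_\alpha S_\alpha)\subset[c,C]\qquad\text{for all }\alpha>0 .
\]
They are uniform in $v$ in the sense of Lemma~\ref{l:range}. In particular, PCG reduces the error in~\eqref{e:dual} by a factor $\varepsilon\in(0,1)$ in $O(\log(2/\varepsilon))$ iterations, independently of $\alpha$.
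\end{theorem}

\begin{remark}
Some assumption on $v$ is necessary. Let $m_0=\cos x_1$ and $v=2\pi e_1$. Then $\varphi_1$ is the identity, and $Au$ does not depend on $x_1$. The function $r=\sin x_1\cos x_1$ is orthogonal to the range of $J$, so that $\langle B_\alpha r,r\rangle/\langle S_\alpha^{-1}r,r\rangle\lesssim\alpha$. For $r=\sin x_1$, this quotient is bounded below as $\alpha\to0$.
\end{remark}

\subsubsection{Multilevel Preconditioner}

We now avoid the inversion of~\eqref{e:surrogate}. Let $\Delta_0=\psi_0(-i\nabla)$ and $\Delta_j=\psi(-i2^{-j}\nabla)$, $j\ge1$, be Fourier multipliers with $\sum_{j\ge0}\Delta_j^2=I$. Here, $\psi_0$ and $\psi$ are smooth, real, and even, and they are supported in a ball and in an annulus, respectively. Let
\[
a_j=(\nabla m_0,\,2^{-j}):\Omega\to\mathbb{R}^{d+1}.
\]
For $f\in L^2(\Omega)$, define
\begin{equation}\label{e:Q}
Q_j(f)=\int_\Omega\ \min_{z\in H^1(0,1)^{d+1}}\int_0^1 4^{js}\big(|z|^2+|\dot z|^2\big)+\alpha^{-1}\big|f(\varphi_t(x))-a_j(\varphi_t(x))\cdot z\big|^2\,\mathrm{d}t\,\mathrm{d}x .
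\end{equation}
For $0<\alpha\le1$, let $\ell=\lceil\log_2(1/\alpha)/(2s)\rceil$. The multilevel preconditioner is given by
\begin{equation}\label{e:M}
\langle M_\alpha r,r\rangle=\sum_{j<\ell}Q_j(\Delta_j\rho)+\alpha^{-1}\sum_{j\ge\ell}\|\Delta_j\rho\|^2,\qquad\rho=r\circ\varphi_1 .
\end{equation}
It is applied in three steps.
\begin{enumerate}[label=\emph{Step \Roman*.},leftmargin=*]
\item For each $j<\ell$ and each $x$, let $g(t)=(\Delta_j\rho)(\varphi_t(x))$ and $a(t)=a_j(\varphi_t(x))$. Solve
\[
\alpha4^{js}(z-\ddot z)+(a\cdot z)\,a=g\,a\quad\text{in }(0,1),\qquad\dot z(0)=\dot z(1)=0,
\]
and set $e_j(x,t)=g(t)-a(t)\cdot z(t)$.
\item Accumulate $h_j(y)=\int_0^1e_j(\varphi_{-t}(y),t)\det D\varphi_{-t}(y)\,\mathrm{d}t$.
\item Set $h=\alpha^{-1}\big(\rho+\sum_{j<\ell}\Delta_j(h_j-\Delta_j\rho)\big)$ and return $M_\alpha r=(h\circ\varphi_{-1})\det D\varphi_{-1}$.
\end{enumerate}
With linear elements in $t$, the systems in Step~I are block tridiagonal with blocks of size $d+1$, and they are independent of each other. One level therefore has the same order of cost as one transport solve on the same grid. We call either operation, including its Fourier multipliers, a \emph{sweep}.

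\begin{theorem}\label{t:multilevel}
Let $m_0$ be a Morse function with $n_c$ critical points, and let $v$ be smooth and satisfy \textup{(T)}. There are $c,C>0$ such that, for all $0<\alpha\le1$, the spectrum of $M_\alpha S_\alpha$ lies in $[c,C]$, except for at most $n_c$ eigenvalues in $[c\alpha,c)$. PCG reduces the error in~\eqref{e:dual} by a factor $\varepsilon\in(0,1)$ in
\[
O\big(n_c\log(2/\alpha)+\log(2/\varepsilon)\big)
\]
iterations, each of which takes $O(\log(2/\alpha))$ sweeps.
\end{theorem}

\subsection{Gauss--Newton--Krylov Continuation}

We allow a penalty $\frac\alpha2\|v-\bar v\|_\V^2$ with a smooth prior $\bar v$. Problem~\eqref{e:problem} corresponds to $\bar v=0$. Let $s>d/2+1$, and let $\N=\{v:\|v-\bar v\|_{H^{2s}}\le1\}$. We show in Appendix~\ref{s:proof-nonlinear} that there is $\Lambda\ge1$ such that, for all $v,v'\in\N$,
\begin{equation}\label{e:Lambda}
\|J(v)\|_{\V\to L^2}\le\Lambda,\qquad
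\|J(v)^\dagger\|_{L^2\to H^{2s}}\le\Lambda,\qquad
\|J(v)-J(v')\|_{\V\to L^2}\le\Lambda\|v-v'\|_\V .
\end{equation}
We start from $v^{(0)}=\bar v$ and $p^{(0)}=0$, and we set $\alpha_k=4^{-k}\Lambda^2$ and $J_k=J(v^{(k)})$. In iteration $k$, we apply $n$ steps of PCG to
\begin{equation}\label{e:outer}
(\alpha_kI+J_kJ_k^\dagger)\,p=m_1-F(v^{(k)})+J_k(v^{(k)}-\bar v),
\end{equation}
with initial guess $p^{(k)}$ and with the preconditioner $B_{\alpha_k}$ formed at $v^{(k)}$. We call the result $p^{(k+1)}$ and set $v^{(k+1)}=\bar v+J_k^\dagger p^{(k+1)}$.

\begin{theorem}\label{t:nonlinear}
Let $s>d/2+1$. Suppose that $m_1=F(v^*)$, where $v^*\in\N$ satisfies \textup{(T)} and the source condition
\[
v^*-\bar v=J(v^*)^\dagger p^*,\qquad\|p^*\|\le1/(100\Lambda).
\]
Then there is a number $n$ of inner iterations, independent of $k$, for which
\[
\|v^{(k)}-v^*\|_\V\le5\|p^*\|\sqrt{\alpha_k}\qquad\text{for all }k\ge0 .
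\]
\end{theorem}

The rate $\sqrt{\alpha_k}$ is classical for exact inner solves~\cite{Ba}. The new point is that a fixed $n$ suffices. The assumptions can be met: for each $p^*$ of the stated size, $v\mapsto\bar v+J(v)^\dagger p^*$ is a contraction of $\N$ in the norm of $\V$. Its fixed point satisfies~(T) if $\bar v$ does and $p^*$ is small enough. For $\bar v=0$, condition~(T) remains an assumption on $v^*$.

\subsection{Numerical Discretization}\label{s:discrete}

Let $v$ be smooth. Theorem~\ref{t:robust} remains true, with constants independent of $K$ and $\alpha$, if we restrict $u$ in~\eqref{e:Sinv} and $U$ in~\eqref{e:B} to frequencies $|\xi|\le K$, provided that $K\ge1$ and $\alpha K^{2s}\ge1$. To see this, let $\Pi_K$ be a smooth Fourier cutoff at scale $K$ that equals one for $|\xi|\le K/2$ and vanishes for $|\xi|\ge K$. The operators $\Pi_K$ and $[\partial_v,\Pi_K]$ are uniformly bounded on $H^s$, so that $\Pi_K$ is uniformly bounded on $\V$ and on $\X$. Moreover, $\alpha^{-1}\|u-\Pi_Ku\|^2\lesssim\|u\|_\V^2$. Applying $\Pi_K$ to the minimizers thus changes both minima by at most a constant factor. The resulting equivalence of $S_\alpha$ and $B_\alpha^{-1}$ is inherited by their Galerkin restrictions to any space of images.

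\section{Conclusions}\label{s:conclusions}

We have analyzed the Gauss--Newton systems of stationary-velocity registration for vanishing regularization under the generic condition~(T). Our main findings are that
\begin{enumerate*}[label=\it(\roman*)]
\item the zero-velocity approximation becomes robust in $\alpha$ if one adds a streamline derivative to its regularization term and applies it in image space,
\item for Morse templates and smooth velocities, one-dimensional solves along the characteristics give a number of sweeps that is polylogarithmic in $1/\alpha$, and
\item in the same setting, no local preconditioner in velocity space is robust.
\end{enumerate*}
The size of the constants for medical images has to be determined by experiments. A nonlinear theory for noisy data and the extension to mass-preserving and incompressible transport remain open.

\appendix

\section{Proofs of the Results}\label{s:proofs}

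\subsection{Range of the Linearization}

\begin{proof}[Proof of Lemma~\ref{l:range}]
Let $\Lie u=\partial_vu-(Dv)u$ be the Lie derivative along $v$. For smooth $u$, we have $\frac{\mathrm{d}}{\mathrm{d}t}G_tu=G_t\Lie u=\Lie G_tu$. By density, $\Lie$ commutes with $G_t$ on $H^1$, and
\begin{equation}\label{e:lie}
\Lie Au=A\Lie u=(G_1-I)u\qquad\text{for }u\in H^1(\Omega)^d .
\end{equation}
Since $\varphi_t\in C^{s+1}$, the operators $G_t$ are bounded on $\V$, locally uniformly in $t$. Since $Dv\in C^s$, we have $\|U\|_\X\simeq\|U\|_\V+\|\Lie U\|_\V$. Hence, $G_t$ is bounded on $\X$, and~\eqref{e:lie} shows that $A:\V\to\X$ is bounded.

Now assume~(T). By~\eqref{e:lie}, it suffices to find a bounded operator $R:\X\to\X$ with
\begin{equation}\label{e:cohom}
\nabla m_0\cdot(G_1-I)RU=\nabla m_0\cdot U
\end{equation}
and to set $E=\Lie R$. From $m_0=\hat m\circ\varphi_1$, we obtain for every field $W$
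\begin{equation}\label{e:shift}
\nabla m_0\cdot(G_1-I)W=(\nabla\hat m\cdot W)\circ\varphi_1-\nabla m_0\cdot W .
\end{equation}
On $\G_0$, define
\[
\zeta=\frac{|\nabla\hat m|^2\,\nabla m_0-(\nabla m_0\cdot\nabla\hat m)\,\nabla\hat m}{|\nabla m_0|^2|\nabla\hat m|^2-(\nabla m_0\cdot\nabla\hat m)^2},
\]
so that $\nabla m_0\cdot\zeta=1$ and $\nabla\hat m\cdot\zeta=0$. On $\G_1$, set $\zeta=0$. We have $\nabla\hat m\in C^s$ and
\[
\partial_v\nabla\hat m=\nabla\big((\partial_vm_0)\circ\varphi_{-1}\big)-(Dv)^T\nabla\hat m\in C^s .
\]
Thus, $\zeta$ and $\partial_v\zeta$ are of class $C^s$ on $\G_0\cup\G_1$. Multiplication by $\zeta$ is therefore bounded from $X^s$ to $\X$ on functions supported in a fixed compact subset of $\G_0\cup\G_1$.

Let $O$ be a ball and $n\ge0$ an integer such that $\varphi_n(\overline O)$ lies in $\G_0$ or in $\G_1$. For $U\in\X$ supported in $O$, define
\begin{equation}\label{e:Rn}
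R_nU=\sum_{i=1}^nG_{-i}U-(\nabla m_0\cdot G_{-n}U)\,\zeta .
\end{equation}
The field $G_{-i}U$ is supported in $\varphi_i(O)$, so that $\|R_nU\|_\X\lesssim\|U\|_\X$. The operator $G_1-I$ maps the sum in~\eqref{e:Rn} to $U-G_{-n}U$. By~\eqref{e:shift}, the last term contributes $\nabla m_0\cdot G_{-n}U$ to the left side of~\eqref{e:cohom}. This is also true in the case of $\G_1$, where both expressions vanish. Hence, $R_nU$ satisfies~\eqref{e:cohom}.

By~(T) and compactness, finitely many such balls $O_i$, with integers $n_i$, cover $\Omega$. With a subordinate smooth partition of unity $(\chi_i)$, we set $RU=\sum_iR_{n_i}(\chi_iU)$.

The maps $\varphi_{n_i}$ and $\nabla\hat m$ depend continuously on $v\in C^1$ in the uniform norm. The same balls and integers therefore work on a $C^1$-neighborhood of $v$, with a uniform lower bound for the denominator of $\zeta$ on the sets where it is used. All other bounds depend on the velocity only through its $C^{s+1}$-norm.
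\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:robust}]
Given $u\in\V$, let $U=-Au$. Given $U\in\X$, let $u=-EU$. In both cases, \eqref{e:J} and Lemma~\ref{l:range} give
\[
(r-Ju)\circ\varphi_1=\rho-\nabla m_0\cdot U .
\]
Composition with $\varphi_1$ is an isomorphism of $L^2$, and $A$ and $E$ are bounded. Comparing~\eqref{e:Sinv} with~\eqref{e:B} yields
\begin{equation}\label{e:equiv}
\langle B_\alpha r,r\rangle\simeq\langle S_\alpha^{-1}r,r\rangle .
\end{equation}
The operator $B_\alpha S_\alpha$ is self-adjoint in the $S_\alpha$-inner product. Its Rayleigh quotient at $p$ is $\langle B_\alpha r,r\rangle/\langle S_\alpha^{-1}r,r\rangle$ with $r=S_\alpha p$. This proves the spectral inclusion, and the Chebyshev bound for PCG gives the iteration count.
\end{proof}

\subsection{Genericity}

We use two classical results. By the Kupka--Smale theorem~\cite[Ch.~3]{PdM}, the smooth vector fields whose zeros and closed orbits are all hyperbolic form a residual set. Such fields have finitely many zeros and countably many closed orbits. By the multijet transversality theorem~\cite[Thm.~II.4.13]{GG}, the map that assigns to $N$ distinct points the $1$-jets of $\omega:\Omega\to\Omega$ at these points is transverse to a given submanifold for a residual set of smooth $\omega$. In particular, it misses a submanifold of codimension greater than $Nd$.

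\begin{proof}[Proof of Theorem~\ref{t:generic}]
Openness is part of Lemma~\ref{l:range}. For density, we approximate a given field by a field $v$ as in the Kupka--Smale theorem for which $Dv$ is not a multiple of the identity at any zero. This additional requirement is open and dense. We then multiply $v$ by a constant close to one, chosen outside a countable set, so that all closed orbits have irrational periods and $D\varphi_1=\exp(Dv)$ is not a multiple of the identity at any zero. If $v(x)\ne0$, the points $\varphi_n(x)$, $n\ge0$, are now distinct.

For a diffeomorphism $\omega$, the pair $(m_0\circ\omega,v)$ satisfies~(T) if and only if $(m_0,\omega_*v)$ does. It suffices to show that the former holds for a residual set of $\omega$ near the identity. Let $\Sigma$ be the union of the hypersurfaces in the statement.

Suppose that~(T) fails for $(m_0\circ\omega,v)$ at a point $x$ with $v(x)\ne0$. Let $N=2d+2$ and $x_i=\varphi_i(x)$ for $0\le i<N$. For each of the $d+1$ even indices $i$, one of the following holds:
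\begin{enumerate}[label=(\alph*)]
\item $\omega(x_i)\in\Sigma$ or $\omega(x_{i+1})\in\Sigma$;
\item the covectors $\mathrm{d}(m_0\circ\omega)(x_i)$ and $\mathrm{d}(m_0\circ\omega)(x_{i+1})D\varphi_1(x_i)$ are nonzero and parallel.
\end{enumerate}
Alternative~(a) is a countable union of conditions of codimension one on the values of $\omega$. Alternative~(b) has codimension $d-1\ge1$ in the derivative $D\omega(x_i)$. Different even indices involve the jets at different points. The requirement that the base points form an orbit segment has codimension $(N-1)d$. The multijet of $\omega$ thus meets one of countably many submanifolds of codimension at least $(N-1)d+d+1>Nd$. This is excluded for a residual set of $\omega$.

If~(T) fails at a zero $x$ of $v$, then $\omega(x)\in\Sigma$, or $\nabla(m_0\circ\omega)(x)$ is an eigenvector of $D\varphi_1(x)^T$. The eigenvectors lie in finitely many proper subspaces. Both cases are conditions of positive codimension on the $1$-jet of $\omega$ at one of finitely many fixed points, and they are also excluded for a residual set of $\omega$.
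\end{proof}

\subsection{Local Preconditioners}

\begin{proof}[Proof of Theorem~\ref{t:local}]
\emph{Lower bound.} Here, $\G_1$ is empty. We first find $x$ and $n\ge1$ with
\begin{equation}\label{e:return}
x\in\G_0,\qquad\varphi_n(x)\in\G_0,\qquad\varphi_i(x)\ne x\quad\text{for }1\le i\le n .
\end{equation}
Choose $x\in\G_0$ whose orbit under $\varphi_1$ avoids the critical points of $m_0$. This excludes only countably many points. Let $n\ge1$ be minimal with $\varphi_n(x)\in\G_0$. Then $\varphi_i(x)\neq x$ for $1\le i<n$. The covectors $\xi_i=\mathrm{d}(m_0\circ\varphi_i)(x)$ are nonzero, and $\varphi_i(x)\in\G_0$ if and only if $\xi_{i-1}$ and $\xi_i$ are independent. Hence, $\xi_0,\dots,\xi_{n-1}$ are parallel, and $\xi_n\ne\xi_0$. Therefore, $\varphi_n$ is not the identity near $x$, and a nearby point satisfies~\eqref{e:return}.

Let $O$ be a ball around this point, so small that $\overline O$ and $\varphi_n(\overline O)$ lie in $\G_0$ and that $\overline O$ is disjoint from $\varphi_i(\overline O)$ for $1\le i\le n$. For $\chi\in C_c^\infty(O)$, let $U=\chi\nabla m_0/|\nabla m_0|^2$. Using~\eqref{e:Rn}, set
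\[
u_1=\Lie R_0U,\qquad u_2=\Lie R_nU .
\]
These fields are smooth and depend linearly on $\chi$. The first is supported in $O$, and the second in $\bigcup_{i=1}^n\varphi_i(O)$. By the proof of Lemma~\ref{l:range},
\[
Ju_1=Ju_2=-\chi\circ\varphi_{-1},\qquad\|u_1\|_\V+\|u_2\|_\V\lesssim\|\chi\|_{H^{s+1}} .
\]

Place $2\nu+1$ disjoint copies of a fixed bump function, scaled to width $\simeq(1+\nu)^{-1/d}$, in $O$. On their span, $\|\chi\|_{H^{s+1}}\lesssim(1+\nu)^{(s+1)/d}\|\chi\|$. Given a subspace of codimension at most $\nu$, there is $\chi\neq0$ in this span for which both $u_1$ and $u_2$ lie in the subspace. Let $u_\pm=u_1\pm u_2$. Locality gives $P(u_+,u_+)=P(u_-,u_-)$. Since $Ju_-=0$, we conclude that
\[
\frac{c_2}{c_1}\ge\frac{\langle H_\alpha u_+,u_+\rangle}{\langle H_\alpha u_-,u_-\rangle}\gtrsim\frac{\|\chi\|^2}{\alpha\|\chi\|^2_{H^{s+1}}}\gtrsim\alpha^{-1}(1+\nu)^{-2(s+1)/d}.
\]

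\emph{Upper bound.} We claim that, for each $T\ge1$, one can impose $O(T^{d/(s+1)})$ continuous linear conditions on $f\in X^s$ that imply
\begin{equation}\label{e:width}
\|f\|\lesssim T^{-1}\|f\|_{X^s}.
\end{equation}
Applied to the components of $Au$, the claim gives $\|Ju\|\lesssim(1+\nu)^{-(s+1)/d}\|u\|_\V$ on a subspace of codimension at most $\nu$. This proves~\eqref{e:upper}.

On a compact set without zeros of $v$, we use finitely many cutoff functions and charts in which $\partial_v=\partial_1$. In each chart, we expand the localized function in a Fourier series and require the coefficients with $(1+|k|)^s(1+|k_1|)\le T$ to vanish. Since $s>d-1$, their number is at most of order
\[
\sum_{1\le i\le T^{1/(s+1)}}(T/i)^{(d-1)/s}\lesssim T^{d/(s+1)} .
\]
This gives~\eqref{e:width} with the left side taken over the compact set and the right side over a neighborhood of it.

Near a zero of $v$, which we place at the origin, we use annuli $|x|\simeq2^{-i}$ with $2^{-is}T\ge1$. On a fixed annulus, the rescaled fields $2^iv(2^{-i}\,\cdot\,)$ converge in $C^\infty$ to a field without zeros. The preceding estimate thus holds for them with uniform constants. We apply it with $2^{-is}T$ in place of $T$. We also require that $f$ and $\partial_vf$ be orthogonal, on a slightly larger annulus, to all polynomials of degree less than $s$. By the Poincar\'e inequality, the rescaled $H^s$-norms are then bounded by the seminorms of order $s$. Scaling back produces a factor $2^{-is}$ and gives~\eqref{e:width} on the $i$th annulus. On the remaining ball, whose radius is $\lesssim T^{-1/s}$, orthogonality of $f$ to the same polynomials suffices.

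The enlarged sets have bounded overlap, so the squared estimates can be added. The number of conditions near each zero is $\lesssim1+\sum_{i\ge0}(2^{-is}T)^{d/(s+1)}\lesssim T^{d/(s+1)}$.
\end{proof}

\subsection{Multilevel Preconditioner}

In this subsection, $v$ is smooth. We call a sequence $(T_j)_{j\ge0}$ of scalar pseudodifferential operators a \emph{dyadic family} if, for every real $\mu$, the operators $2^{j\mu}T_j$ form a bounded set in $OPS^\mu_{1,0}$. The sequence $(\Delta_j)$ is an example. The commutator of scalar operators of orders $\mu$ and $\mu'$ has order $\mu+\mu'-1$, with continuous dependence on the symbols~\cite{Ta}. Hence, if $(T_j)$ is dyadic and $a$ is a smooth function, then $([\partial_v,T_j])$ and $(2^j[T_j,a])$ are dyadic.

\begin{lemma}\label{l:dyadic}
For a dyadic family and a fixed integer $k\ge0$,
\[
\sum_j4^{jk}\|T_jf\|_{X^0}^2\lesssim\|f\|_{X^k}^2,\qquad
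\Big\|\sum_jT_jf_j\Big\|_{X^k}^2\lesssim\sum_j4^{jk}\|f_j\|_{X^0}^2 .
\]
\end{lemma}

\begin{proof}
The Sobolev mapping properties for $\mu=\pm(k+1)$ bound the $L^2$ operator norms of $T_j\Delta_i$ and $\Delta_iT_j$ by $C2^{-(k+1)|i-j|}$. We also have $\|f\|_{H^k}^2\simeq\sum_i4^{ik}\|\Delta_if\|^2$. Young's inequality for sequences therefore gives both estimates with $L^2$ and $H^k$ in place of $X^0$ and $X^k$. For the derivative along $v$, write $\partial_vT_j=T_j\partial_v+[\partial_v,T_j]$ and apply these estimates to the two dyadic families on the right.
\end{proof}

\begin{lemma}\label{l:division}
Let $m_0$ be a Morse function, and let \textup{(T)} hold. If $w\in X^{s+1}$ vanishes at the critical points of $m_0$, then $w=\nabla m_0\cdot U$ for some $U$ with $\|U\|_\X\lesssim\|w\|_{X^{s+1}}$.
\end{lemma}

\begin{proof}
Point values are defined, since $s+1>d/2$. By a partition of unity, it suffices to argue locally. Away from the critical points, take $U=w\nabla m_0/|\nabla m_0|^2$.

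A critical point does not belong to $\G_0\cup\G_1$, so~(T) implies that it is not a zero of $v$. Choose coordinates $y$ on a small ball centered at this point in which $\partial_v=\partial_1$. Since $w(0)=0$, we have $w=y\cdot g$, where
\[
g(y)=\int_0^1(\nabla_yw)(ty)\,\mathrm{d}t,\qquad\partial_1g(y)=\int_0^1t\,(\nabla_y\partial_1w)(ty)\,\mathrm{d}t .
\]
The dilation $f\mapsto f(t\,\cdot\,)$ has norm $\lesssim t^{-3/4}$ on $H^s$ of the ball. Indeed, derivatives of order $k\ge1$ contribute $t^{k-d/2}\le t^{-1/2}$, and $\|f(t\,\cdot\,)\|_{L^4}\le t^{-d/4}\|f\|_{L^4}\lesssim t^{-3/4}\|f\|_{H^1}$. Hence, the $H^s$-norms of $g$ and $\partial_1g$ are $\lesssim\|w\|_{X^{s+1}}$.

Since the critical point is nondegenerate, the components of $\nabla m_0$ form local coordinates. Therefore, $y=\Theta\nabla m_0$ for a smooth matrix function $\Theta$, and we take $U=\Theta^Tg$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:multilevel}]
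We introduce the quadratic forms
\begin{align*}
\Phi(\rho)&=\min\big\{\|U\|_\X^2+\|w\|_{X^{s+1}}^2+\alpha^{-1}\|e\|^2:\ \rho=\nabla m_0\cdot U+w+e\big\},\\
\Phi_j(f)&=\min\big\{4^{js}\|Z\|_{X^0}^2+\alpha^{-1}\|f-a_j\cdot Z\|^2:\ Z\in(X^0)^{d+1}\big\}.
\end{align*}
We also set $T_jU=\sum_i2^j[\Delta_j,\partial_im_0]U_i$. Each of its $d$ components is a dyadic family.

\emph{Splitting into levels.} We show that $\Phi(\rho)\simeq\sum_j\Phi_j(\Delta_j\rho)$. If $\rho=\nabla m_0\cdot U+w+e$, then
\[
\Delta_j\rho=a_j\cdot Z_j+\Delta_je,\qquad Z_j=(\Delta_jU,\ T_jU+2^j\Delta_jw).
\]
The first estimate of Lemma~\ref{l:dyadic}, with $k=s$ and $k=s+1$, gives $\sum_j\Phi_j(\Delta_j\rho)\lesssim\Phi(\rho)$.

Conversely, let $\Delta_j\rho=\nabla m_0\cdot U^j+2^{-j}w^j+e^j$ be the optimal decomposition on level $j$. Applying $\Delta_j$ and summing gives $\rho=\nabla m_0\cdot U+w+e$ with
\[
U=\sum_j\Delta_jU^j,\qquad w=\sum_j2^{-j}\big(T_jU^j+\Delta_jw^j\big),\qquad e=\sum_j\Delta_je^j .
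\]
The second estimate of Lemma~\ref{l:dyadic} and $\|e\|^2\le\sum_j\|e^j\|^2$ give the reverse inequality.

\emph{Splitting into characteristics.} We show that $\Phi_j\simeq Q_j$. For $Z\in(X^0)^{d+1}$ and almost every $x$, the curve $z(t)=Z(\varphi_t(x))$ lies in $H^1(0,1)^{d+1}$, with $\dot z(t)=(\partial_vZ)(\varphi_t(x))$. The Jacobian determinants of $\varphi_t$, $|t|\le1$, are bounded above and below. Inserting these curves into~\eqref{e:Q} thus gives $Q_j\lesssim\Phi_j$.

Conversely, let $z_x$ be the minimizer in~\eqref{e:Q}. It is measurable in $x$, since the solution operator of the one-dimensional problem depends continuously on $x$. Fix $\chi\in C_c^\infty(0,1)$ with integral one, and set
\[
Z(y)=\int\chi(t)\,z_{\varphi_{-t}(y)}(t)\,\mathrm{d}t .
\]
A shift of the integration variable gives $Z(\varphi_\tau(y))=\int(\chi z_{\varphi_{-t}(y)})(t+\tau)\,\mathrm{d}t$. Writing $x=\varphi_{-t}(y)$ under the integrals, we obtain
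\begin{align*}
\partial_vZ(y)&=\int\big(\dot\chi(t)z_x(t)+\chi(t)\dot z_x(t)\big)\,\mathrm{d}t,\\
f(y)-a_j(y)\cdot Z(y)&=\int\chi(t)\big(f(\varphi_t(x))-a_j(\varphi_t(x))\cdot z_x(t)\big)\,\mathrm{d}t .
\end{align*}
The Cauchy--Schwarz inequality in $t$ and the change of variables $y=\varphi_t(x)$ yield $\Phi_j\lesssim Q_j$.

\emph{High frequencies.} For $j\ge\ell$, we have $4^{js}\ge\alpha^{-1}$. Since $\|f\|^2\lesssim\|Z\|^2+\|f-a_j\cdot Z\|^2$, and since $Z=0$ is admissible, $\Phi_j(f)\simeq\alpha^{-1}\|f\|^2$. Together with the two preceding steps, this proves
\begin{equation}\label{e:MPhi}
\langle M_\alpha r,r\rangle\simeq\Phi(\rho),\qquad\rho=r\circ\varphi_1 .
\end{equation}

\emph{Spectrum.} Taking $w=0$ shows that $\Phi(\rho)\le\langle B_\alpha r,r\rangle$. The minimizer $(U,w,e)$ in the definition of $\Phi$ depends linearly and continuously on $r$. Hence, $w$ vanishes at all critical points for $r$ in a closed subspace of codimension at most $n_c$. On this subspace, Lemma~\ref{l:division} gives $\langle B_\alpha r,r\rangle\lesssim\Phi(\rho)$. Finally, for every $r$ and $\alpha\le1$, we have $\Phi(\rho)\gtrsim\|r\|^2\ge\alpha\langle S_\alpha^{-1}r,r\rangle$.

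By~\eqref{e:equiv} and~\eqref{e:MPhi}, the Rayleigh quotient $\langle M_\alpha r,r\rangle/\langle S_\alpha^{-1}r,r\rangle$ thus lies in $[c\alpha,C]$, and it is at least $c$ on a subspace of codimension at most $n_c$. The min--max principle gives the statement on the spectrum.

\emph{Iteration count.} Let $\lambda_i$ be the eigenvalues below $c$. In the polynomial bound for PCG, use the product of $\prod_i(1-t/\lambda_i)$ with the Chebyshev polynomial of degree $k$ for $[c,C]$, normalized to one at $t=0$. After $n_c+k$ iterations, the relative error is at most $2(C/(c\alpha))^{n_c}\theta^k$, where $\theta<1$ depends only on $C/c$. This gives the stated count. Each iteration takes $\ell+O(1)$ sweeps.
\end{proof}

\subsection{Continuation}\label{s:proof-nonlinear}

We first verify~\eqref{e:Lambda}. Since $s>d/2+1$, the space $\V$ embeds in $C^1$, and the convex set $\N$ is bounded in $C^{s+1}$. By~\eqref{e:J}, the operators $J(v)$ are uniformly bounded on $L^2$ for $v\in\N$. Since $\Lreg^{-1}$ maps $L^2$ to $H^{2s}$, the first two bounds follow. On $C^2$-bounded sets, Gronwall's inequality shows that $\varphi_t$ and $D\varphi_t$, $|t|\le1$, are Lipschitz functions of $v\in C^1$ in the uniform norm. By~\eqref{e:J}, $\|J(v)u-J(v')u\|_\infty\le C\|v-v'\|_{C^1}\|u\|_{C^1}$, which gives the third bound.

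\begin{proof}[Proof of Theorem~\ref{t:nonlinear}]
Let $\eta=\|p^*\|$ and $\delta_k=\eta\sqrt{\alpha_k}$, so that $\Lambda\eta\le1/100$ and $\delta_{k+1}=\delta_k/2$. Let $S_k$ be the operator in~\eqref{e:outer}.

We first choose $n$. There is $k_*$ such that, for $k\ge k_*$, every $v\in\N$ with $\|v-v^*\|_\V\le5\delta_k$ lies in the $C^1$-neighborhood of $v^*$ provided by Lemma~\ref{l:range}. For these $k$ and $v$, Theorem~\ref{t:robust} bounds the condition number of $B_{\alpha_k}S_{\alpha_k}$ uniformly. For $k<k_*$ and all $v\in\N$, both $S_{\alpha_k}$ and $B_{\alpha_k}^{-1}$ lie between $\alpha_kI$ and $(\alpha_k+C)I$, which also gives a uniform bound. We choose $n$ such that $n$ steps of PCG reduce the error by a factor of $10$ in all these cases.

We prove by induction that
\begin{equation}\label{e:induction}
v^{(k)}\in\N,\qquad\|v^{(k)}-v^*\|_\V\le5\delta_k,\qquad\|p^{(k)}-p^*\|_{S_k}\le5\delta_k .
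\end{equation}
For $k=0$, the two norms are at most $\Lambda\eta=\delta_0$ and $\sqrt2\,\delta_0$. Assume~\eqref{e:induction} for some $k$, and set
\[
z=(J(v^*)-J_k)^\dagger p^*,\qquad e=F(v^*)-F(v^{(k)})-J_k(v^*-v^{(k)}).
\]
By~\eqref{e:Lambda}, $\|z\|_\V\le0.05\,\delta_k$ and $\|e\|\le\frac\Lambda2(5\delta_k)^2\le0.125\,\delta_k\sqrt{\alpha_k}$. The source condition reads $v^*-\bar v=J_k^\dagger p^*+z$. The exact solution $\tilde p$ of~\eqref{e:outer} therefore satisfies
\[
S_k(\tilde p-p^*)=-\alpha_kp^*+J_kz+e .
\]
Applying~\eqref{e:Sinv} to each of the three terms gives
\[
\|\tilde p-p^*\|_{S_k}\le\sqrt{\alpha_k}\,\eta+\|z\|_\V+\alpha_k^{-1/2}\|e\|\le1.2\,\delta_k .
\]
The initial error of PCG is thus at most $6.2\,\delta_k$, and
\[
\|p^{(k+1)}-p^*\|_{S_k}\le1.2\,\delta_k+0.62\,\delta_k\le2\delta_k .
\]
In particular, $\|p^{(k+1)}-p^*\|\le2\eta$. Hence, $\|v^{(k+1)}-\bar v\|_{H^{2s}}\le3\Lambda\eta\le1$, i.e., $v^{(k+1)}\in\N$. Moreover,
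\[
\|v^{(k+1)}-v^*\|_\V=\|J_k^\dagger(p^{(k+1)}-p^*)-z\|_\V\le2.05\,\delta_k\le5\delta_{k+1}.
\]
Since $\alpha_{k+1}\le\alpha_k$, we have $\|q\|_{S_{k+1}}\le\|q\|_{S_k}+\|J_{k+1}-J_k\|_{\V\to L^2}\|q\|$ for every $q$. Therefore,
\[
\|p^{(k+1)}-p^*\|_{S_{k+1}}\le2\delta_k+\Lambda\cdot7.05\,\delta_k\cdot2\eta\le2.15\,\delta_k\le5\delta_{k+1},
\]
which completes the induction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AVBG} N.~Alger, U.~Villa, T.~Bui-Thanh, and O.~Ghattas, \emph{A data scalable augmented Lagrangian KKT preconditioner for large-scale inverse problems}, SIAM J. Sci. Comput. 39 (2017).

\bibitem{AL} O.~Axelsson and G.~Lindskog, \emph{On the rate of convergence of the preconditioned conjugate gradient method}, Numer. Math. 48 (1986).

\bibitem{Ba} A.~B. Bakushinskii, \emph{The problem of the convergence of the iteratively regularized Gauss--Newton method}, Comput. Math. Math. Phys. 32 (1992).

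\bibitem{BHT} M.~Benzi, E.~Haber, and L.~Taralli, \emph{A preconditioning technique for a class of PDE-constrained optimization problems}, Adv. Comput. Math. 35 (2011).

\bibitem{BPX} J.~H. Bramble, J.~E. Pasciak, and J.~Xu, \emph{Parallel multilevel preconditioners}, Math. Comp. 55 (1990).

\bibitem{Br20} M.~Brunn, N.~Himthani, G.~Biros, M.~Mehl, and A.~Mang, \emph{Multi-node multi-GPU diffeomorphic image registration for large-scale imaging problems}, Proc. SC20, 2020.

\bibitem{Co} P.~Courtier, \emph{Dual formulation of four-dimensional variational assimilation}, Q. J. R. Meteorol. Soc. 123 (1997).

\bibitem{Do} R.~G. Douglas, \emph{On majorization, factorization, and range inclusion of operators on Hilbert space}, Proc. Amer. Math. Soc. 17 (1966).

\bibitem{GG} M.~Golubitsky and V.~Guillemin, \emph{Stable Mappings and Their Singularities}, Springer, 1973.

\bibitem{Gr} M.~Gromov, \emph{Partial Differential Relations}, Springer, 1986.

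\bibitem{HM} Y.~He and A.~Mang, \emph{A generalized alternating NGMRES method for PDE-constrained optimization problems governed by transport equations}, arXiv:2510.08782.

\bibitem{HRX} Y.~He, L.~Rebholz, and M.~Xiao, \emph{NGMRES convergence analysis and proof of acceleration for contractive and noncontractive iterations}, arXiv:2607.14268.

\bibitem{JCG} R.~Jena, P.~Chaudhari, and J.~C. Gee, \emph{Factored Levenberg--Marquardt for diffeomorphic image registration: An efficient optimizer for FireANTs}, arXiv:2603.19371.

\bibitem{MB15} A.~Mang and G.~Biros, \emph{An inexact Newton--Krylov algorithm for constrained diffeomorphic image registration}, SIAM J. Imaging Sci. 8 (2015).

\bibitem{MB17} A.~Mang and G.~Biros, \emph{A semi-Lagrangian two-level preconditioned Newton--Krylov solver for constrained diffeomorphic image registration}, SIAM J. Sci. Comput. 39 (2017).

\bibitem{MNN} K.-A. Mardal, B.~F. Nielsen, and M.~Nordaas, \emph{Robust preconditioners for PDE-constrained optimization with limited observations}, BIT 57 (2017).

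\bibitem{NM} B.~F. Nielsen and K.-A. Mardal, \emph{Analysis of the minimal residual method applied to ill posed optimality systems}, SIAM J. Sci. Comput. 35 (2013).

\bibitem{PdM} J.~Palis and W.~de Melo, \emph{Geometric Theory of Dynamical Systems}, Springer, 1982.

\bibitem{PW} J.~W. Pearson and A.~J. Wathen, \emph{A new approximation of the Schur complement in preconditioners for PDE-constrained optimization}, Numer. Linear Algebra Appl. 19 (2012).

\bibitem{SZ} J.~Sch\"oberl and W.~Zulehner, \emph{Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems}, SIAM J. Matrix Anal. Appl. 29 (2007).

\bibitem{Ta} M.~E. Taylor, \emph{Pseudodifferential Operators}, Princeton University Press, 1981.

\end{thebibliography}

\end{document}
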